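# Noisy Duplicates in Marginal Contribution Feature Importance – an Exact Criterion for Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Scientific data sets often record the same quantity more than once, and the records rarely agree exactly. The Marginal Contribution Feature Importance (MCI) of Catav et al. does not change when exact copies of features are added. We ask what happens when the copies are noisy. For linear regression, and for Gaussian data with a general loss, the predictive power of a set of features is a function $\Phi$ of its $R^2$. We prove that the worst factor by which any number of noisy copies can raise an importance score is exactly $\sup(\hat p/p)^2$, where $p=(\Phi')^{-1/2}$ and $\hat p$ is its least concave majorant. For smooth $\Phi$, MCI is therefore invariant if and only if $\Phi$ has a nonnegative Schwarzian derivative. Squared loss and mutual information pass this test, while fourth-power loss and accuracy on imbalanced classes fail it. For vector labels we give an exact criterion in terms of operator concavity. When these criteria hold, independent measurement error can never raise MCI. For unrestricted discrete data, erasure is the only harmless noise.

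## 1 Introduction

When feature importance is used to study a phenomenon such as a disease, the score of a gene should not depend on how many times it was measured. Shapley values and ablation scores do depend on this [3, 11, 16]. Catav et al. [3] proposed MCI, which scores a feature by the largest gain it brings to any set of other features, called its *context*. They proved that exact duplicates leave MCI unchanged, and they used exact duplicates in their experiments as a model of correlated features.

In practice, copies carry noise. A noisy copy adds no information to the full data set, but it creates contexts in which the original is only partly known. Such a context can be much better than knowing the original fully or not at all.

For example, let the label $Y$ and a key $K$ be independent fair signs, and evaluate sets of features by mutual information. Take $f=KY$ and $g=K+\eta^2Y$ for a small $\eta>0$. The MCI of $f$ is zero, because $f$ is independent of $Y$ and $g$ determines $Y$. Now add the copy $g+\eta\xi$, where $\xi$ is an independent standard normal variable. As $\eta\to0$, this copy reveals $K$ and hides $Y$, so the MCI of $f$ tends to one bit, the largest possible value. Meanwhile the correlation between $g$ and its copy tends to one.

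Robustness to noisy copies thus does not follow from robustness to exact ones. We determine when it holds. To our knowledge, this has previously been examined only by simulation [10]. We make four contributions.

1. For a scalar label with linear predictors or Gaussian data, we find the exact worst-case inflation of MCI by noisy copies. It depends only on the performance metric, and one copy is as harmful as any number of them.
2. For metrics that sum a function of the canonical correlations, we characterize invariance for labels of every dimension.
3. We deduce that, for invariant metrics, MCI computed from noisy measurements is a lower bound on the MCI of the underlying quantities.
4. For mutual information on arbitrary discrete data, we show that a noise channel always preserves MCI if and only if it is an erasure channel.

All results concern population values of the evaluation function.

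## 2 Duplication Scenarios

A quantity can be repeated or corrupted in several ways, and we distinguish four.

**Exact copies (the bookkeeping scenario):** The same column appears twice. This is the case treated in [3]. Janssen, Guan and Robeva [10] require invariance under any deterministic function of the features, and they prove it for a different score.

**Noisy copies (the proxy scenario):** The data contain a quantity together with imperfect proxies, such as a reference assay and several cheap ones. The proxies should not change the scores of the original features. One such instance is simulated in [10], where MCI behaves reasonably. Du, Roeder and Wasserman [5] compare other scores on two noisy measurements of one factor.

**Noisy measurements (the instrument scenario):** Only the proxies are observed, and the scientist wants conclusions about the quantities behind them. Error in one covariate is known to be able to exaggerate the apparent effect of another [7, 17].

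**Shared noise (the batch scenario):** The errors of different features are correlated. Conditioning on the proxies can then link unrelated features, much as in the collider example of [8].

Our main results cover the proxy and instrument scenarios. Appendix B shows that they cannot extend to the batch scenario.

## 3 Definitions and Notations

Let $F$ be a finite set of features. An evaluation function is a monotone $\nu:2^F\to\mathbb R^+$ with $\nu(\emptyset)=0$. Following [3], set

$$\Delta(f,S,\nu)=\nu(S\cup\{f\})-\nu(S),\qquad I_\nu(f)=\max_{S\subseteq F}\Delta(f,S,\nu).$$

In cooperative game theory this maximum goes back to Milnor [15].

Features are centered real random variables with finite variance, viewed as vectors in $L^2$. The label $Y\in\mathbb R^m$ is centered and has identity covariance. Let $R(S)$ be the covariance matrix of the best linear predictor of $Y$ from $S$. For $m=1$ it is the usual $R^2$. In general its eigenvalues are the squared canonical correlations.

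**Definition 1.** Fix $0<\rho\le1$. A *performance curve* is a continuous $\Phi:[0,\rho]\to\mathbb R$ with $\Phi(0)=0$ and a continuous positive derivative on $(0,\rho)$. On data with $R(F)\preceq\rho I$, it defines the evaluation function

$$\nu(S)=\operatorname{tr}\Phi(R(S)).$$

Least-squares regression gives $\Phi(r)=r$ for any distribution. For jointly Gaussian data and a scalar label, $Y$ given $S$ is normal with variance $1-R(S)$, and its conditional mean has law $N(0,R(S))$. Hence the reduction in Bayes risk is a function of $R(S)$ for *every* loss. This includes classification losses that depend on $Y$ only through the event $Y>t$.

**Definition 2.** A *noisy extension* $F^+$ of $F$ adds finitely many *noisy duplicates* $g+\xi_{g,j}$ of features $g\in F$. Each centered noise variable $\xi_{g,j}$ is uncorrelated with $Y$, with all of $F$, and with the noise variables of the other features. We write $\nu^+$ for the evaluation function on $F^+$.

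Noises of the same feature may be correlated, so copies of copies are allowed. We always have $R(F^+)=R(F)$. Since $F^+$ offers more contexts, $I_{\nu^+}(f)\ge I_\nu(f)$.

**Definition 3.** The *inflation factor* $\Lambda_m(\Phi)$ is the least $L\ge1$ such that

$$I_{\nu^+}(f)\le L\,I_\nu(f)$$

for all data with an $m$-dimensional label and $R(F)\preceq\rho I$, all noisy extensions, and all $f\in F$. It is infinite if no such $L$ exists. MCI is *noise invariant* if $\Lambda_m(\Phi)=1$.

The closest technical precedent is due to Leamer and Chamberlain [12]. They showed that a ridge estimator with a diagonal penalty is a weighted average of the subset regression estimators. Regression on noisy copies is a form of ridge regression, and Lemma 1 below uses a one-feature version of their observation. For squared loss, that observation and a convexity argument already give invariance. For other metrics the marginal contribution need not be convex, and a different argument is required.

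## 4 MCI under Noisy Duplication

The proofs for this section are in Appendix A.

### 4.1 The Criterion

**Theorem 4.** *Let $\Phi$ be a performance curve, let $p=(\Phi')^{-1/2}$, and let $\hat p$ be the least concave majorant of $p$ on $(0,\rho)$, possibly infinite. Then*

$$\Lambda_1(\Phi)=\sup_{0<r<\rho}\left(\frac{\hat p(r)}{p(r)}\right)^2 .$$

*In particular, MCI is noise invariant for scalar labels if and only if $p$ is concave. The factor is unchanged if we allow only four jointly Gaussian features and one duplicate, whose correlation with its original exceeds any prescribed number below one.*

For smooth $\Phi$, the Schwarzian derivative satisfies

$$\frac{\Phi'''}{\Phi'}-\frac32\left(\frac{\Phi''}{\Phi'}\right)^2=-\frac{2p''}{p},$$

so the criterion says that it is nonnegative. The same condition describes Löwner's monotone matrix functions of order two [4].

To see why $p$ appears, consider a weak feature with unit residual variance. Suppose the context explains a fraction $r$ of the label, and the feature has partial covariance $c$ with the label. Its contribution is then about $(c/p(r))^2$. As the noise on one member of the context varies, the point $(r,c)$ moves along a straight segment. A segment with both ends under the graph of a multiple of $p$ is guaranteed to stay under it exactly when $p$ is concave. The theorem says that strong features and multiple duplicates create no further obstruction.

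### 4.2 Vector Labels

Several outcomes, or several disease sub-types, lead to a vector label. A function $\omega$ on $(0,\rho)$ is *operator concave* if

$$\omega\left(\tfrac{A+B}2\right)\succeq\tfrac12\big(\omega(A)+\omega(B)\big)$$

for all symmetric matrices $A,B$ of equal size with spectra in $(0,\rho)$.

**Theorem 5.** *Let $\Phi$ be a performance curve of class $C^3$ on $(0,\rho)$. MCI is noise invariant for labels of every dimension if and only if*

$$\frac1{\Phi'}=\ell\cdot\omega ,$$

*where $\ell$ is affine, $\omega$ is operator concave, and both are positive on $(0,\rho)$.*

In both theorems, $1/\Phi'$ must be a product of two concave factors. For a scalar label any two positive concave factors will do, since their geometric mean is concave. For vector labels one factor must be affine and the other operator concave.

### 4.3 Consequences for Measurement Error

**Theorem 6.** *Let $\Phi$ be any performance curve, let $F^+$ be a noisy extension of $F$, and let $f'$ be a noisy duplicate of $f\in F$.*

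- **Dominance:** $I_{\nu^+}(f')\le I_{\nu^+}(f)$.
- **Attenuation:** *Suppose that only a subset $F'\subseteq F^+$ containing $f'$ is observed, with evaluation function $\nu'$. If $\Lambda_m(\Phi)$ is finite, then $I_{\nu'}(f')\le\Lambda_m(\Phi)\,I_\nu(f)$.*
- **Dummy preservation:** *If $I_\nu(f)=0$, then $I_{\nu^+}(f)=I_{\nu^+}(f')=0$.*

For an invariant metric, a high score on noisy measurements therefore certifies a score at least as high on the true quantities. The noise levels need not be known.

Shapley values and ablation scores give no such certificate. With $n\ge2$ identical informative features, they assign each feature $\nu(F)/n$ and $0$ respectively. As independent noise on the other $n-1$ features grows, both scores of the remaining feature tend to $\nu(F)$.

### 4.4 Computation and Approximation

Suppose that the relevant criterion holds. Features known to be noisy duplicates can then be removed before scoring the originals, and each removal halves the number of contexts.

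The search over contexts also has an exact continuous relaxation. Observe each $g\in S=F\setminus\{f\}$ with noise of variance $\tau_g$. The explained covariance is

$$\Sigma_{YS}(\Sigma_{SS}+\operatorname{diag}\tau)^{-1}\Sigma_{SY},$$

and the supremum over $\tau$ of the contribution of $f$ equals $I_\nu(f)$. The proof of Lemma 1 rounds any $\tau$ to an ordinary context, without loss, in $O(|F|)$ evaluations. Gradient methods can thus be used to search for contexts, although they need not find the best one.

## 5 Examples

We apply the criteria to standard metrics. The calculations are in Appendix A.VI.

### 5.1 Scalar Labels

In the *threshold model*, the data are jointly Gaussian and the class is $\mathbf 1[Y>t]$. In the *two-class model*, $Y$ is a fair sign and the features are Gaussian within each class, with a common covariance. In all Gaussian models the noise is Gaussian too.

| Data and metric | $p(r)$, up to a constant | Noise invariant |
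|---|---|---|
| Any distribution, least squares | $1$ | always |
| Gaussian, mutual information ($\rho<1$) | $(1-r)^{1/2}$ | always |
| Gaussian, loss $\lvert y-\hat y\rvert^\gamma$, $\gamma>0$ | $(1-r)^{(2-\gamma)/4}$ | iff $\gamma\le2$ |
| Threshold $t=0$, AUC | $(r(2-r))^{1/4}$ | always |
| Threshold, accuracy | $(r(1-r))^{1/4}e^{t^2/(4r)}$ | iff $t=0$ |
| Threshold, Brier score | $(1-r^2)^{1/4}e^{t^2/(2+2r)}$ | iff $t^2\le\sqrt6-2$ |
| Two-class, accuracy | $r^{1/4}(1-r)^{3/4}e^{r/(4-4r)}$ | iff $\rho\le1/2$ |

In the threshold model, the Brier score is invariant exactly when the prevalence lies between about 25.1% and 74.9%. Accuracy is far more fragile. For every $t\ne0$ its function $p$ is unbounded, so its inflation factor is infinite. In the two-class model, accuracy is invariant up to a best attainable accuracy of about 84.1%.

These are worst-case statements about ratios. Our examples approach the extreme ratios with features of small importance.

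### 5.2 Vector Labels

The following metrics satisfy Theorem 5.

| Metric | $\Phi(r)$ | $1/\Phi'(r)$ |
|---|---|---|
| Pillai's trace | $r$ | $1$ |
| Gaussian mutual information | $-\frac12\log(1-r)$ | $2(1-r)$ |
| Lawley–Hotelling trace | $r/(1-r)$ | $(1-r)\cdot(1-r)$ |
| Sum of canonical correlations | $\sqrt r$ | $2\sqrt r$ |

The proof of sufficiency does not use the normalization of $Y$. It therefore also covers least squares with one-hot class labels.

The vector criterion is strictly stronger than the scalar one. Take $\Phi(r)=r+r/(1-r)$, the sum of two metrics in the table. Here $p=(1-r)/\sqrt{1+(1-r)^2}$ is concave, so MCI is invariant for scalar labels. However, $1/\Phi'$ has a pole at $1+i$, whereas operator concave functions continue analytically to the upper half-plane [1]. Invariance therefore fails in some dimension.

## 6 Conclusion

The invariance of MCI under exact copies holds for every evaluation function, but its invariance under noisy copies depends on the metric. For metrics determined by $R^2$ we found the exact inflation factor, and for trace metrics we found the exact condition for invariance in all dimensions. Least squares and Gaussian mutual information satisfy both criteria, so independent measurement error cannot inflate their MCI scores. We have not determined $\Lambda_m$ in general for a fixed $m\ge2$.

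## A Proofs

### A.I Reduction to One Parameter

Take a matrix $R\succeq0$, vectors $b,c\in\mathbb R^m$, and real numbers $a,\alpha$ with $a>\alpha^2$. For $s\in[0,1]$ put

$$a_s=a-s\alpha^2,\qquad c_s=c-s\alpha b,\qquad U_s=R+sbb^\top,\qquad W_s=U_s+\frac{c_sc_s^\top}{a_s}.$$

The vector $k=a_sb-\alpha c_s$ does not depend on $s$. Differentiating and then integrating gives

$$W_s'=\frac{kk^\top}{a_s^2},\qquad W_s=W_0+\frac{s}{a\,a_s}kk^\top. \tag{1}$$

We call these data a *path* if $W_1\preceq\rho I$. In that case $0\preceq U_s\preceq W_s\preceq\rho I$ for all $s$, and we define

$$\delta(s)=\operatorname{tr}\Phi(W_s)-\operatorname{tr}\Phi(U_s)\ge0 .$$

We say that $\Phi$ has the *endpoint property* in dimension $m$ if $\delta(s)\le\max\{\delta(0),\delta(1)\}$ on every path.

**Lemma 1.** *The endpoint property in dimension $m$ implies $\Lambda_m(\Phi)=1$.*

*Proof.* Fix $f,g\in F$, possibly equal, and $S\subseteq F^+$. Let $C$ be $S$ with $g$ and all its duplicates removed. We claim that

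$$\Delta(f,S,\nu^+)\le\max\{\Delta(f,C,\nu^+),\ \Delta(f,C\cup\{g\},\nu^+)\}. \tag{2}$$

Let $\mathcal N$ be the span of the noise variables of $g$. It is orthogonal to $C$, $f$, $g$ and $Y$.

There are two degenerate cases. If $f\in\operatorname{span}C$, the left side of (2) is zero. If $g\in\operatorname{span}(C\cup\{f\})$, then $S\cup\{f\}$ enlarges this span only by directions in $\mathcal N$. Hence $\nu^+(S\cup\{f\})=\nu^+(C\cup\{f\})$, and (2) follows from $\nu^+(S)\ge\nu^+(C)$.

Otherwise the residuals $\tilde f,\tilde g$ after projection on $C$ are linearly independent. Put $e=\tilde g/\|\tilde g\|$ and

$$R=R(C),\quad a=\|\tilde f\|^2,\quad \alpha=\operatorname{Cov}(\tilde f,e),\quad b=\operatorname{Cov}(Y,e),\quad c=\operatorname{Cov}(Y,\tilde f).$$

Then $a>\alpha^2$. The residuals of $S\setminus C$ span a subspace of $\mathbb Re\oplus\mathcal N$. Let $P$ be the projection on this subspace, and let $s=\|Pe\|^2\in[0,1]$. Every variable $X\perp\mathcal N$ satisfies $PX=\operatorname{Cov}(X,e)\,Pe$.

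Apply this to $\tilde f$ and to the coordinates of $Y$. We get $R(S)=U_s$, and the residual of $f$ given $S$ has variance $a_s$ and covariance $c_s$ with $Y$. Therefore $R(S\cup\{f\})=W_s$ and $\Delta(f,S,\nu^+)=\delta(s)$. The contexts $C$ and $C\cup\{g\}$ correspond to $s=0$ and $s=1$. In particular $W_1\preceq\rho I$, and the endpoint property gives (2).

Applying (2) to each $g\in F$ in turn replaces $S$ by a subset of $F$ without lowering the contribution of $f$. ∎

The endpoint property is preserved by uniform limits of $\Phi$ and by adding constants. In the next two lemmas we may therefore replace $\Phi(r)$ by $\Phi(\varepsilon\rho+(1-2\varepsilon)r)$. This preserves their hypotheses and removes any singularity at $0$ or $\rho$.

### A.II Invariance for Scalar Labels

**Lemma 2.** *If $p$ is concave, then $\Phi$ has the endpoint property in dimension one.*

*Proof.* We may assume that $p$ is positive and continuous on $[0,\rho]$. Its Bernstein polynomials are positive and concave, and they converge to it uniformly. After adding a small multiple of $r(\rho-r)$, we may assume that $p$ is smooth and strictly concave.

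Suppose that the maximum of $\delta$ exceeds both endpoint values, and let it be attained at $s\in(0,1)$. Write $u=U_s$ and $w=W_s$. Since $\delta(s)>0$, we have $w>u$. By (1), the equation $\delta'(s)=0$ reads

$$\frac{k^2}{a_s^2\,p(w)^2}=\frac{b^2}{p(u)^2}=:J .$$

Here $J>0$, since otherwise $b=k=0$ and $\delta$ is constant. A second differentiation gives

$$\delta''(s)=2J\left[\frac{\alpha^2}{a_s}+J\big(p(u)p'(u)-p(w)p'(w)\big)\right].$$

Since $w-u=c_s^2/a_s$, we have

$$\frac{\alpha^2}{a_s}(w-u)=\Big(\frac{\alpha c_s}{a_s}\Big)^2=\Big(b-\frac{k}{a_s}\Big)^2\ge\Big(|b|-\frac{|k|}{a_s}\Big)^2=J\big(p(w)-p(u)\big)^2 .$$

Let $\sigma=(p(w)-p(u))/(w-u)$. The last two displays give

$$\delta''(s)\ge2J^2\Big[p(u)\big(p'(u)-\sigma\big)+p(w)\big(\sigma-p'(w)\big)\Big].$$

Strict concavity gives $p'(u)>\sigma>p'(w)$. Hence $\delta''(s)>0$, which is impossible at a maximum. ∎

### A.III Invariance for Vector Labels

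We use the following representation [2]. If $\omega$ is positive and operator concave on $(0,\rho)$, then

$$\frac1{\omega(r)}=\beta+\int_{\mathbb R\setminus(0,\rho)}\frac{d\mu_0(z)}{|z-r|}$$

for some $\beta\ge0$ and some positive measure $\mu_0$. After rescaling the denominators, this becomes

$$\frac1{\omega(r)}=\int_{[0,1]}\frac{d\mu(\theta)}{\theta r+(1-\theta)(\rho-r)} \tag{3}$$

for a finite positive measure $\mu$.

**Lemma 3.** *If $1/\Phi'=\ell\omega$ as in Theorem 5, then $\Phi$ has the endpoint property in every dimension.*

*Proof.* By (3) and the remark after Lemma 1, we may assume that $\Phi'$ is a finite positive mixture of functions $1/(\ell\lambda)$. Here $\ell$ is fixed, $\lambda$ varies, and all these affine functions are uniformly positive on $[0,\rho]$.

Fix a path. For a positive affine $\lambda$, define

$$D_\lambda(s)=\det\lambda(U_s),\qquad E_\lambda(s)=a_s\det\lambda(W_s).$$

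Both functions are positive. By (1) and the determinant formula for a rank-one update, both are affine in $s$. Their logarithmic derivatives $A_\lambda=D_\lambda'/D_\lambda$ and $B_\lambda=E_\lambda'/E_\lambda$ therefore satisfy

$$A_\lambda'=-A_\lambda^2,\qquad B_\lambda'=-B_\lambda^2 .$$

Put $M_s=\lambda'\,\lambda(U_s)^{-1}$, where $\lambda'$ is the slope of $\lambda$. Then $M_s'=-M_sbb^\top M_s$ and $E_\lambda/D_\lambda=a_s+c_s^\top M_sc_s$. Hence

$$(E_\lambda/D_\lambda)'=-(\alpha+b^\top M_sc_s)^2\le0,\qquad\text{so}\quad A_\lambda\ge B_\lambda . \tag{4}$$

Consider first a single term $\Phi'=1/(\ell\lambda)$ for which the constant $d=\lambda'\ell-\lambda\ell'$ is nonzero. Up to an additive constant, $\Phi=d^{-1}\log(\lambda/\ell)$. The derivatives of $\operatorname{tr}\Phi(U_s)$ and $\operatorname{tr}\Phi(W_s)$ are

$$x=\frac{A_\lambda-A_\ell}{d},\qquad y=\frac{B_\lambda-B_\ell}{d}.$$

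They are nonnegative, because $U_s$ and $W_s$ increase with $s$. They satisfy $x'=-(A_\lambda+A_\ell)x$ and $y'=-(B_\lambda+B_\ell)y$. Since $\delta'=y-x$,

$$\begin{aligned}\delta''+(A_\ell+B_\ell)\delta'&=(A_\ell-B_\lambda)y+(A_\lambda-B_\ell)x\\&=(A_\lambda-B_\lambda)(x+y)\ \ge0 .\end{aligned}$$

The second equality uses $A_\ell=A_\lambda-d\cdot x$ and $B_\ell=B_\lambda-d\cdot y$, and the inequality uses (4). Thus $D_\ell E_\ell\,\delta'$ is nondecreasing.

The positive factor $D_\ell E_\ell$ does not involve $\lambda$. Moreover,

$$\delta'(s)=a_s^{-2}k^\top\Phi'(W_s)k-b^\top\Phi'(U_s)b$$

is linear and continuous in $\Phi'$. The monotonicity of $D_\ell E_\ell\,\delta'$ therefore extends to $d=0$ by approximation, and then to mixtures by integration. So $\delta'$ cannot change from positive to negative, and $\delta$ attains its maximum at an endpoint. ∎

### A.IV The Exact Inflation Factor

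For lower bounds we must realize a given path while keeping all other contexts useless. We do this by masking the feature with noise that only the intended context can remove.

**Lemma 4.** *Let $L<\infty$. Suppose that $I_{\nu^+}(f)\le L\,I_\nu(f)$ holds for jointly Gaussian data with an $m$-dimensional label, $2m+2$ features, and one duplicate whose correlation with its original exceeds a prescribed number below one. Let $R\succ0$, $R+bb^\top\prec\rho I$, $c\in\mathbb R^m$ and $\alpha\in\mathbb R$. Then the function*

$$G(s)=(c-s\alpha b)^\top\Phi'(R+sbb^\top)(c-s\alpha b)$$

*satisfies $G(s)\le L\max\{G(0),G(1)\}$ for $0<s<1$.*

*Proof.* Let $Z,Z_0,\xi$ and the coordinates of $X,\zeta,V\in\mathbb R^m$ be independent standard normal variables. Put $h=c-\alpha b$. For a small $\varepsilon>0$, define

$$Y=R^{1/2}X+bZ+\varepsilon hZ_0+(I-R-bb^\top-\varepsilon^2hh^\top)^{1/2}V,\qquad f_0=Z_0+\varepsilon\alpha Z.$$

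For parameters $\eta,M>0$, the features are the $m$ pairs $\{X_j,\ X_j+\eta\zeta_j\}$, together with

$$g=Z+MX_1,\qquad f=f_0+M\sum_j\zeta_j .$$

For small $\varepsilon$ we have $R(F)=R+bb^\top+\varepsilon^2hh^\top\preceq\rho I$. The duplicate is $g'=g+\sqrt{(1-s)/s}\;\xi$. Its correlation with $g$ tends to one as $M\to\infty$.

Let $C$ be the union of the pairs, which spans the coordinates of $X$ and $\zeta$. As in Lemma 1, the contexts $C$, $C\cup\{g'\}$ and $C\cup\{g\}$ give $f$ the contributions $\delta(0)$, $\delta(s)$ and $\delta(1)$. The path has parameters $R$ and $b$, with $(\varepsilon c,\ 1+\varepsilon^2\alpha^2,\ \varepsilon\alpha)$ in place of $(c,a,\alpha)$. It does not depend on $\eta$ or $M$.

Every other context $S\subseteq F\setminus\{f\}$ has a nonempty set $T$ of pairs that it does not fully contain. Choose a basis of its span that uses $X_j,\zeta_j$ for each complete pair. As $\eta\to0$, this basis converges to a linearly independent family orthogonal to $\zeta_j$ for all $j\in T$. The residual of $f$ therefore tends to

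$$\tilde f_0+M\sum_{j\in T}\zeta_j ,$$

where $\tilde f_0$ is the limiting residual of $f_0$. This variable has variance at least $M^2$, and its covariance with $Y$ has norm at most $\|f_0\|$. Hence

$$\limsup_{\eta\to0}\|R(S\cup\{f\})-R(S)\|\le\|f_0\|^2/M^2 .$$

Let $\eta\to0$ and then $M\to\infty$. By uniform continuity of $\Phi$, the contributions in these contexts vanish, so $I_\nu(f)\to\max\{\delta(0),\delta(1)\}$. Since $I_{\nu^+}(f)\ge\delta(s)$, we obtain

$$\delta(s)\le L\max\{\delta(0),\delta(1)\}.$$

Finally, $\delta/\varepsilon^2\to G$ pointwise on $[0,1]$ as $\varepsilon\to0$. ∎

*Proof of Theorem 4.* Write $L_*=\sup(\hat p/p)^2$.

For the upper bound, assume $L_*<\infty$ and put $\Psi(r)=\int_0^r\hat p^{-2}$. This is a performance curve with $\Psi'\le\Phi'\le L_*\Psi'$. Let $\psi$ and $\psi^+$ be its evaluation functions on $F$ and $F^+$. A marginal contribution is the integral of the derivative of the curve from $R(S)$ to $R(S\cup\{f\})$. Lemmas 1 and 2 apply to $\Psi$, so

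$$I_{\nu^+}(f)\le L_*I_{\psi^+}(f)=L_*I_\psi(f)\le L_*I_\nu(f).$$

For the lower bound, let $L$ be as in Lemma 4 with $m=1$. For $0<r_0<r_1<\rho$, take

$$R=r_0,\qquad b=\sqrt{r_1-r_0},\qquad c=p(r_0),\qquad\alpha=\frac{p(r_0)-p(r_1)}b .$$

Then $G(0)=G(1)=1$, and Lemma 4 gives

$$(1-s)p(r_0)+s\,p(r_1)\le\sqrt L\;p\big((1-s)r_0+sr_1\big).$$

The least concave majorant of a function on an interval is the upper envelope of its chords. Hence $\hat p\le\sqrt L\,p$, that is, $L\ge L_*$. ∎

### A.V Necessity for Vector Labels, and Measurement Error

Square brackets denote divided differences. We use the following consequence of Löwner's theory [13, 1, 9]. A $C^2$ function $\omega$ on an open interval is operator concave if, for one point $r_0$, all finite matrices $(\omega[r_i,r_0,r_j])_{i,j}$ are negative semidefinite.

*Proof of Theorem 5.* Lemmas 1 and 3 give sufficiency. For necessity, assume that $\Lambda_m(\Phi)=1$ for every $m$, and put $q=1/\Phi'$.

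**A second-order condition.** Let $R$ have its spectrum in $(0,\rho)$, and let $b,c,\alpha$ be arbitrary. The function $G$ of Lemma 4 is defined near $0$. For small $t>0$, apply that lemma at $s=1/2$ to the parameters

$$\big(R-tbb^\top,\ \sqrt{2t}\,b,\ c+t\alpha b,\ \sqrt{2t}\,\alpha\big).$$

It gives $G(0)\le\max\{G(-t),G(t)\}$. So $G'(0)=0$ implies $G''(0)\ge0$.

Write $Q_s=q(R+sbb^\top)$ and $v=Q_0^{-1}c$. Differentiation gives

$$G'(0)=-2\alpha\, b^\top v-v^\top Q_0'v,$$

$$G''(0)=2(\alpha b+Q_0'v)^\top Q_0^{-1}(\alpha b+Q_0'v)-v^\top Q_0''v .$$

Take $R=\operatorname{diag}(r_0,\dots,r_n)$. The Daleckii–Krein formulas [9] read

$$(Q_0')_{ij}=q[r_i,r_j]b_ib_j,\qquad (Q_0'')_{ij}=2\sum_l q[r_i,r_l,r_j]\,b_ib_l^2b_j .$$

With $x_i=b_iv_i$, we obtain $G'(0)=\mathcal L(x,\alpha)$ and $G''(0)=2\sum_lb_l^2\,\mathcal K_l(x,\alpha)$, where

$$\mathcal L=-2\alpha\sum_ix_i-\sum_{i,j}q[r_i,r_j]x_ix_j,$$

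$$\mathcal K_l=\frac{\big(\alpha+\sum_iq[r_i,r_l]x_i\big)^2}{q(r_l)}-\sum_{i,j}q[r_i,r_l,r_j]x_ix_j .$$

Fix $x_0=0$ and $b_0=1$. Let $b_1,\dots,b_n$ tend to zero with $v_i=x_i/b_i$, so that $x$ stays fixed. We conclude that $\mathcal L(x,\alpha)=0$ implies $\mathcal K_0(x,\alpha)\ge0$.

**A common multiplier.** Fix $r_0$. Regard $\mathcal L$ and $\mathcal K=\mathcal K_0$ as quadratic forms on the space of pairs $(x,\alpha)$, where $x$ is a finitely supported function on $(0,\rho)$. Varying $\alpha$ shows that $\mathcal L$ takes both signs. We recall the argument of Finsler's lemma [6], which works in any dimension.

Suppose that $\mathcal L(y)>0>\mathcal L(z)$. Then $\mathcal L(y+tz)$ has roots $t_-<0<t_+$ with product $\mathcal L(y)/\mathcal L(z)$, and

$$0\le t_+\mathcal K(y+t_-z)-t_-\mathcal K(y+t_+z)=(t_+-t_-)\big(\mathcal K(y)-t_-t_+\mathcal K(z)\big).$$

Hence $\mathcal K(y)/\mathcal L(y)\ge\mathcal K(z)/\mathcal L(z)$. Choose a real number $-\kappa$ separating these two families of ratios. Then $\mathcal K+\kappa\mathcal L\ge0$ on the whole space.

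**The factorization.** Put $q_0=q(r_0)$, $\gamma(r)=q[r,r_0]$ and $\ell(r)=1+\kappa(r-r_0)$. Substituting $\alpha=\sum_i(\kappa q_0-\gamma(r_i))x_i$ gives

$$\mathcal K+\kappa\mathcal L=-\sum_{i,j}H(r_i,r_j)x_ix_j ,$$

where

$$\begin{aligned}H(r,r')&=\gamma[r,r']+\kappa\big(q[r,r']-\gamma(r)-\gamma(r')\big)+\kappa^2q_0\\&=\frac{\ell(r')\gamma(r)-\ell(r)\gamma(r')}{r-r'}+\kappa^2q_0 ,\end{aligned}$$

extended continuously to the diagonal. So the kernel $H$ is negative semidefinite.

If $\ell(r)=0$ for some $r\in(0,\rho)$, then

$$H(r,r)=-\kappa\gamma(r)+\kappa^2q_0=\kappa^2q(r)>0,$$

a contradiction. Therefore $\ell$ and $\omega=q/\ell$ are positive on $(0,\rho)$. Substituting $\gamma(r)=\kappa q_0+\ell(r)\,\omega[r,r_0]$ yields

$$H(r,r')=\ell(r)\ell(r')\,\omega[r,r_0,r'] .$$

By the criterion quoted above, $\omega$ is operator concave. ∎

*Proof of Theorem 6.*

**Dominance:** Let $S\subseteq F^+$, and let $C$ be $S$ with $f$ and its duplicates removed. The noises of $f$ are orthogonal to $C$, $f$ and $Y$. Hence

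$$\nu^+(S\cup\{f'\})\le\nu^+(S\cup\{f,f'\})=\nu^+(C\cup\{f\})\le\nu^+(S\cup\{f\}).$$

Subtract $\nu^+(S)$ and maximize over $S$.

**Attenuation:** Every context in $F'$ is a context in $F^+$, so

$$I_{\nu'}(f')\le I_{\nu^+}(f')\le I_{\nu^+}(f)\le\Lambda_m(\Phi)I_\nu(f).$$

**Dummy preservation:** Since $\Phi$ is strictly increasing, a contribution vanishes exactly when $R(S\cup\{f\})=R(S)$. This condition does not depend on $\Phi$. We may therefore take $\Phi(r)=r$, which is invariant by Theorem 5, and then apply dominance. ∎

### A.VI The Examples

**Regression.** Gaussian mutual information has $\Phi=-\frac12\log(1-r)$. Under the loss $|y-\hat y|^\gamma$ the conditional mean is optimal, so $\Phi\propto1-(1-r)^{\gamma/2}$. For $\gamma>0$, the function $(1-r)^{(2-\gamma)/4}$ is concave exactly when $\gamma\le2$.

**AUC.** For $t=0$, the trivariate normal orthant formula gives $\Phi=\frac2\pi\arcsin\sqrt{r/2}$. Thus $p\propto(r(2-r))^{1/4}$, which is concave.

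**Accuracy and Brier score.** The conditional mean of $Y$ has the law of a Brownian motion $B_r$. The class probability is the martingale $\mathsf N\big((B_r-t)/\sqrt{1-r}\big)$, where $\mathsf N$ is the standard normal distribution function. Apply Tanaka's formula to its distance from $1/2$, and Itô's formula to its square. This gives

$$\Phi'_{\rm acc}(r)=\frac{e^{-t^2/(2r)}}{2\pi\sqrt{r(1-r)}},\qquad \Phi'_{\rm Brier}(r)=\frac{e^{-t^2/(1+r)}}{2\pi\sqrt{1-r^2}} .$$

For accuracy, $p$ is concave if $t=0$ and is unbounded near $0$ otherwise. For the Brier score, put $z=t^2(1-r)/(1+r)$. Then

$$4(1-r^2)^2\,p''/p=z^2+(4-2r)z-2-r^2 .$$

The right side decreases in $r$. It is therefore nonpositive throughout $(0,\rho)$ exactly when $t^4+4t^2-2\le0$.

**Two classes.** With $x=r/(1-r)$, the best accuracy is $\mathsf N(\sqrt x)$. Hence $p\propto(1-r)x^{1/4}e^{x/4}$, and $p''$ has the sign of $(1+x)^2-4$. The examples of Lemma 4 can be realized in this model. Write each feature as a multiple of $Y$ plus a Gaussian variable independent of $Y$, and replace $Y$ by a fair sign. This preserves all second moments.

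## B Additional Properties of Noisy Duplication

### B.I Shared Noise

The requirement that different features have uncorrelated noises cannot be dropped, for any performance curve. Let $f,g,Z$ be independent standard normal variables, and let $Y=\sqrt\rho\,g+\sqrt{1-\rho}\,Z$. In $F=\{f,g\}$, the feature $f$ has zero importance.

Add copies of $f$ and $g$ whose noises are independent of the data and have covariance matrix $D$, with $D_{12}\ne0$. Given both copies, the partial covariance of $f$ and $Y$ is $-\sqrt\rho\,[(I+D)^{-1}]_{12}\neq0$. The importance of $f$ is now positive.

### B.II Arbitrary Discrete Distributions

We now let all variables be finite-valued and let $\nu$ be mutual information with the label. A copy $g'$ is drawn from $g$ through a channel $T(z'\mid z)$, independently of everything else given $g$. Such processing of a conditioning variable is known to be able to lower conditional mutual information [14]. For MCI, the question is whether it can raise it above both extremes.

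Call $T$ an *erasure channel* if every output is either possible under only one input, or equally likely under all inputs.

**Theorem 7.** *Adding a copy drawn through $T$ preserves the MCI of all original features, for every distribution, if and only if $T$ is an erasure channel. If $T$ has at least three inputs and is not an erasure channel, it can give positive importance to a feature of zero importance.*

*Proof.* **Erasure channels:** Let $e$ be the total probability of the outputs that are equally likely under all inputs. For $S\subseteq F$,

$$\nu^+(S\cup\{g'\})=e\,\nu(S)+(1-e)\,\nu(S\cup\{g\}).$$

Every new marginal contribution is therefore an average of two old ones.

For the converse, take $F=\{f,g\}$, with $f$ and $Y$ valued in $\{\pm1\}$.

**At least three inputs:** Some output has a nonconstant likelihood vector $w$ with at least two positive entries. We can label three inputs so that $w_1>0$ and $w_2\ne w_3$. Let $g$ be uniform on these inputs. Given $g$, let $f$ and $Y$ be independent, with conditional means $(1,0,0)$ and $(0,1,-1)$ respectively.

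Then $\operatorname{Cov}(f,Y)=0$, so $f$ and $Y$ are also independent unconditionally, and $I_\nu(f)=0$. Given the chosen output, their covariance is

$$-\frac{w_1(w_2-w_3)}{(w_1+w_2+w_3)^2}\ne0 .$$

Hence $I_{\nu^+}(f)>0$.

**Two inputs:** Let $g\in\{0,1\}$ with $\Pr(g=1)=\pi\in(0,1)$. For small $\varepsilon$, choose

$$\mathbb E[f\mid g]=\varepsilon g,\qquad\mathbb E[Y\mid g]=\frac{2\varepsilon g}{\pi(1-\pi)},\qquad\operatorname{Cov}(f,Y\mid g)=-\varepsilon^2 .$$

If the posterior probability of $g=1$ is $\lambda$, the covariance of $f$ and $Y$ is $\varepsilon^2(2V-1)$, where $V=\lambda(1-\lambda)/(\pi(1-\pi))$. Their mutual information is then $\frac12\varepsilon^4\big((2V-1)^2+o(1)\big)$ nats. The two original contexts have $V=1$ and $V=0$. As $\varepsilon\to0$, it follows that

$$\frac{\Delta(f,\{g'\},\nu^+)}{I_\nu(f)}\longrightarrow\mathbb E(2V-1)^2=1+4\sum\left(\frac{w_0^2w_1^2}{\bar w^3}-\frac{w_0w_1}{\bar w}\right).$$

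The sum runs over outputs whose likelihoods $w_0,w_1$ are both positive, and $\bar w=(1-\pi)w_0+\pi w_1$. Its limits at $\pi=0$ and $\pi=1$ add up to

$$\sum\frac{(w_0+w_1)(w_0-w_1)^2}{w_0w_1},$$

which is positive unless $T$ is an erasure channel. For a suitable $\pi$ and small $\varepsilon$, the ratio therefore exceeds one. ∎
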